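# Calmness Modulus of the Argmin Mapping under a Weak Slater Condition: Smooth Convex Programs and Linear Semi-Infinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We compute the calmness modulus of the argmin mapping of a convex program with $\mathcal C^2$ data under canonical perturbations, without assuming that the nominal solution is unique. The main theorem requires a weak Slater condition, together with either a finite index set or a range condition on the Hessians of the Lagrangian which is automatic for linear data. It contains the formula of Cánovas, Henrion, López and Parra for ordinary linear programs and addresses two of their open problems. For finitely many convex constraints, the modulus, when finite, is expressed through first and second derivatives, the affine hull of the optimal set, and an outer limit of normalized slacks. This outer limit can be dropped under a constant rank condition, but not in general. For linear semi-infinite programs, the known lower bound is shown to be exact under the weak Slater condition, and it can be too small by any factor otherwise. A corrected formula, valid with no constraint qualification, is proved for linear programs with a locally polyhedral optimal set.

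**Keywords** Calmness · Argmin mapping · Convex programming · Linear semi-infinite programming · Local error bounds

**Mathematics Subject Classification** 90C31 · 49J53 · 90C25 · 90C34

## 1 Introduction

This paper is motivated by a theorem of Cánovas, Henrion, López and Parra [1, Corollary 4.1]. For a linear program with finitely many constraints, it expresses the calmness modulus of the argmin mapping as the largest of the calmness moduli of certain inequality systems, one for each minimal Karush–Kuhn–Tucker (KKT) index set. Unlike its antecedent in [2], it allows several optimal solutions. Two questions about it are posed in [1, Sect. 5]: whether the analysis extends to nonlinear programs, and whether the formula, known to be a lower bound for linear semi-infinite programs, is exact for them as well.

Much of the subsequent work concerns the other topic of [1], namely feasible set mappings and outer limits of subdifferentials. The question raised there about affine independence was answered in [3] (see also [4]), and second-order expressions for convex systems are proposed in [5].

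For argmin mappings, calmness of linear semi-infinite programs is characterized in [6], under the Slater condition, by calmness of a level set mapping. An upper estimate of the modulus is given in [2]. The level set condition remains sufficient, but is no longer necessary, for convex programs [7]; see [8] for Hölder versions. Bonnans and Ioffe [9] studied quadratic growth and stability of $\mathcal C^2$ convex programs with multiple solutions. When the solution is unique, the modulus is the outer norm of a graphical derivative [10]. The Lipschitz modulus of convex quadratic programs, which quantifies the stronger Aubin property, is computed in [11], where minimal KKT sets are also found to be insufficient. To our knowledge, these works do not give the exact calmness modulus of nonlinear or semi-infinite programs with several solutions.

Our approach replaces KKT index sets with *KKT pairs*, each formed by a multiplier and a set of active indices containing its support. The results are the following.

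- For $\mathcal C^2$ convex data satisfying a weak Slater condition, Theorem 3.1 gives the exact modulus as a maximum over KKT pairs, provided that the index set is finite or a range condition holds. Every solvable ordinary linear program meets these hypotheses.
- For finitely many constraints, and under the same qualification, Theorem 4.1 evaluates this maximum. Corollary 4.1 makes the formula point-based when the modulus is finite and a constant rank condition holds. In general, no fixed number of derivatives at the nominal point determines the modulus (Example 4.1).
- For linear semi-infinite programs, the equality asked about in [1] is true under the weak Slater condition (Corollary 5.1) and false in general (Example 5.1). Theorem 5.1 gives the exact value without any qualification when the optimal set is locally polyhedral.

The paper is organized as follows. Section 2 fixes the setting and collects auxiliary facts. Section 3 proves the main theorem. Sections 4 and 5 treat finitely constrained convex programs and linear semi-infinite programs, respectively. Section 6 lists the cases that remain open, and Sect. 7 concludes.

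## 2 Preliminaries

The space $\mathbb R^n$ carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. The associated distances are $d$ and $d_*$. A prime denotes transposition, $\operatorname{cone}$ is the conical convex hull, and $\operatorname{cone}\emptyset=\operatorname{span}\emptyset=\{0\}$. The supremum of an empty family of nonnegative numbers is $0$.

We consider the problem

$$P(c,b):\qquad \text{minimize } f(x)+c'x\quad\text{subject to } g_t(x)\le b_t,\ t\in T.$$

Throughout, $T$ is a nonempty compact Hausdorff space, the functions $f,g_t:\mathbb R^n\to\mathbb R$ are convex and $\mathcal C^2$, and $g_t(x)$, $\nabla g_t(x)$ and $\nabla^2g_t(x)$ are jointly continuous in $(t,x)$. The parameter $(c,b)\in\mathbb R^n\times C(T,\mathbb R)$ has norm $\max\{\|c\|_*,\|b\|_\infty\}$, and $\mathcal S(c,b)$ is the optimal set of $P(c,b)$.

The nominal parameter can be absorbed into $f$ and the $g_t$, so we take it to be $(0,0)$. We fix $\bar x\in\bar S:=\mathcal S(0,0)$. The *calmness modulus* $\operatorname{clm}\mathcal S$ at $((0,0),\bar x)$ is the infimum of those $\kappa\ge0$ such that

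$$d(x,\bar S)\le\kappa\|(c,b)\|$$

whenever $x\in\mathcal S(c,b)$ and $(c,b,x)$ is close enough to $(0,0,\bar x)$. The mapping is *calm* there if the modulus is finite. Equivalently, $\operatorname{clm}\mathcal S$ is the largest limit of $d(x_k,\bar S)/\|(c_k,b^k)\|$ along sequences $(c_k,b^k,x_k)\to(0,0,\bar x)$ with $x_k\in\mathcal S(c_k,b^k)\setminus\bar S$, and it is $0$ if there are none.

We use the notation

$$a_t:=\nabla g_t(\bar x),\qquad T(\bar x):=\{t:g_t(\bar x)=0\},$$
$$T_0:=\{t:g_t\equiv0\text{ on }\bar S\},\qquad E:=\operatorname{span}(\bar S-\bar x).$$

The set $\Lambda$ of *multipliers* consists of the finitely supported $\lambda\in\mathbb R_+^T$ with $\operatorname{supp}\lambda\subseteq T(\bar x)$ and $\nabla f(\bar x)+\sum_t\lambda_ta_t=0$. For $\lambda\in\Lambda$ and finite $D\subseteq T$, put

$$H_\lambda:=\nabla^2f(\bar x)+\sum_t\lambda_t\nabla^2g_t(\bar x),\qquad 
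\psi_D(x):=\max\{0;\ g_t(x),\,t\in T;\ -g_t(x),\,t\in D\}.$$

For a nonnegative function $\varphi$, let

$$\kappa(\varphi):=\limsup_{x\to\bar x,\ x\notin\bar S}\frac{d(x,\bar S)}{\varphi(x)},$$

where $r/0=+\infty$ for $r>0$, and $\kappa(\varphi)=0$ if $\bar x\in\operatorname{int}\bar S$.

Two conventions on sequences will be used.

- Given $x_k\to\bar x$ with $x_k\notin\bar S$, we denote by $p_k$ a point of $\bar S$ nearest to $x_k$, and we put $d_k:=\|x_k-p_k\|$. Thus $p_k\to\bar x$.
- For indices, $t_k\to t$ means that $g_{t_k}\to g_t$ and $\nabla g_{t_k}\to\nabla g_t$ uniformly on bounded sets. Every sequence in $T$ has a subsequence converging in this sense, because $t\mapsto g_t$ maps $T$ continuously into the metrizable space $\mathcal C^1(\mathbb R^n)$.

Our constraint qualification is the *weak Slater condition*:

**(WS)** $T$ is the disjoint union of a finite set $T_1$ and a compact set $T_2$, the functions $g_t$, $t\in T_1$, are affine, and some feasible point $\hat x$ of $P(0,0)$ satisfies $g_t(\hat x)<0$ for all $t\in T_2$.

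The case $T_1=\emptyset$ is the Slater condition. The case $T_2=\emptyset$ covers all consistent finite linear systems.

### 2.1 Preliminaries on Linear Programs

We say that the data are *linear* if $f(x)=\bar c'x$ and $g_t(x)=a_t'x-\bar b_t$. In this case, let $\mathcal M$ be the family of inclusion-minimal finite sets $D\subseteq T(\bar x)$ with $-\bar c\in\operatorname{cone}\{a_t,\,t\in D\}$, and let

$$\mathcal L_D(b,\beta):=\{x: g_t(x)\le b_t,\ t\in T;\ -g_t(x)\le\beta_t,\ t\in D\}.$$

All moduli below are taken at the zero parameter and $\bar x$.

**Theorem 2.1** [1, Proposition 4.1, Theorem 4.2 and Corollary 4.1] *For linear data, $\mathcal L_D(0,0)=\bar S$ for all $D\in\mathcal M$, and*

$$\operatorname{clm}\mathcal S\ \ge\ \operatorname{clm}\mathcal S(0,\cdot)\ \ge\ \sup_{D\in\mathcal M}\operatorname{clm}\mathcal L_D. \tag{1}$$

*Both inequalities are equalities if $T$ is finite.*

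The distance from the origin to $\mathcal L_D^{-1}(x)$ is $\psi_D(x)$. Hence the equivalence between calmness and metric subregularity of the inverse [10, Sect. 3H] gives

$$\operatorname{clm}\mathcal L_D=\kappa(\psi_D),\qquad D\in\mathcal M. \tag{2}$$

### 2.2 Preliminaries on Convex Programs

The first lemma rests on the constancy of the gradient on the solution set of a convex program, observed by Mangasarian [12].

**Lemma 2.1** *Every $\lambda\in\Lambda$ is supported in $T_0$. Moreover, let $\ell$ be either $f$ or some $g_t$ with $t\in T_0$. Then $\nabla\ell(\bar x)'w=0$ and $\nabla^2\ell(\bar x)w=0$ for all $w\in E$. If $x_k\to\bar x$ and $x_k\notin\bar S$, then*

$$\begin{aligned}\ell(x_k)&=\ell(\bar x)+\nabla\ell(\bar x)'(x_k-p_k)+o(d_k),\\ \nabla\ell(x_k)&=\nabla\ell(\bar x)+\nabla^2\ell(\bar x)(x_k-p_k)+o(d_k).\end{aligned}\tag{3}$$

*In particular, $H_\lambda$ vanishes on $E$, and $x_k-p_k$ may be replaced with $x_k-\bar x$ in (3).*

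*Proof* Let $p\in\bar S$. Since $\bar x$ minimizes $f+\sum_t\lambda_tg_t$ and $f(p)=f(\bar x)$, we have $\sum_t\lambda_tg_t(p)\ge0$. As $p$ is feasible, $g_t(p)=0$ on $\operatorname{supp}\lambda$.

The function $\ell$ is constant on the convex set $\bar S$, so $\nabla\ell(\bar x)'(p-\bar x)=0$. Hence $p$, like $\bar x$, minimizes the convex function $x\mapsto\ell(x)-\nabla\ell(\bar x)'x$, and therefore $\nabla\ell(p)=\nabla\ell(\bar x)$. Differentiating this identity along $[\bar x,p]$ yields $\nabla^2\ell(\bar x)(p-\bar x)=0$. Finally, (3) follows by expanding $\ell$ and $\nabla\ell$ at $p_k$ and using the continuity of $\nabla^2\ell$. □

The next lemma simplifies the construction of perturbations in [2, Theorem 6].

**Lemma 2.2** *Let $x\in\mathbb R^n$, let $D\subseteq T$ be finite, and let $\mu\in\mathbb R^D_+$. Define*

$$c:=-\nabla f(x)-\sum_{t\in D}\mu_t\nabla g_t(x),\qquad b_t:=\max\{g_t(x),-\psi_D(x)\},\quad t\in T.$$

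*Then $b\in C(T,\mathbb R)$, $\|b\|_\infty\le\psi_D(x)$ and $x\in\mathcal S(c,b)$.*

*Proof* The first two assertions are immediate. We have $g_t(x)\le b_t$ on $T$, with equality on $D$. Thus $x$ is a KKT point of the convex problem $P(c,b)$. □

We also need a standard bound on multipliers; compare [2, Lemma 10].

**Lemma 2.3** *Under (WS) there is $M>0$ with the following property. If $x\in\mathcal S(c,b)$ and $(c,b,x)$ is close enough to $(0,0,\bar x)$, then there are $N\le2n$ indices $t_j$ and numbers $\alpha_j\in[0,M]$ such that*

$$g_{t_j}(x)=b_{t_j}\quad(j=1,\dots,N),\qquad c+\nabla f(x)+\sum_{j=1}^N\alpha_j\nabla g_{t_j}(x)=0. \tag{4}$$

*In particular, $\Lambda\neq\emptyset$.*

*Proof* The polyhedron $\{z:g_t(z)\le b_t,\ t\in T_1\}$ contains $x$. By Hoffman's lemma [13], it contains a point $\hat x_b$ with $\|\hat x_b-\hat x\|=O(\|b\|_\infty)$. So there is a fixed $\sigma>0$ such that, for small $b$, we have $g_t(\hat x_b)-b_t\le-\sigma$ on $T_2$.

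If $T_2\ne\emptyset$, replace its constraints with the single constraint $\max_{t\in T_2}(g_t-b_t)\le0$. The KKT theorem [14, Theorems 28.2 and 28.3] and the formula for the subdifferential of a maximum give (4) with nonnegative coefficients. By Carathéodory's theorem, we may use at most $n$ indices from $T_2$, and indices from $T_1$ whose gradients are linearly independent.

Multiplying the last equation of (4) by $\hat x_b-x$ and using convexity, we obtain

$$\sigma\sum_{t_j\in T_2}\alpha_j\le(c+\nabla f(x))'(\hat x_b-x).$$

This bounds the coefficients associated with $T_2$, and hence also the vector $\sum_{t_j\in T_1}\alpha_ja_{t_j}$. Since $T_1$ yields only finitely many linearly independent families, the remaining coefficients are bounded too. □

The last lemma replaces moving indices with their limit. Its error is measured by $\|x_k-y_k\|$, which may be much smaller than $\|x_k-\bar x\|$. A related comparison with nearest points is used for error bounds in [4, Proposition 3.1].

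**Lemma 2.4** *Let $t_k\to t$, $x_k\to\bar x$ and $\bar S\ni y_k\to\bar x$, with $g_t(y_k)=0$ for all $k$. Then*

$$g_t(x_k)\ge g_{t_k}(x_k)+o(\|x_k-y_k\|).$$

*Proof* The function $g_t-g_{t_k}$ is nonnegative at $y_k$, and its gradient tends to zero uniformly near $\bar x$. Apply the mean value theorem on $[y_k,x_k]$. □

## 3 KKT Pairs and the Calmness Modulus of the Argmin Mapping

A *KKT pair* is a pair $(\lambda,D)$ with $\lambda\in\Lambda$, $D$ finite and $\operatorname{supp}\lambda\subseteq D\subseteq T(\bar x)$. We denote the set of KKT pairs by $\mathcal P$. With each of them we associate the polyhedral cone

$$C_{\lambda,D}:=\operatorname{span}\{a_t,\ t\in\operatorname{supp}\lambda\}+\operatorname{cone}\{a_t,\ t\in D\}$$

and the function

$$\varphi_{\lambda,D}(x):=\max\big\{\psi_D(x),\ d_*\big(-H_\lambda(x-\bar x),\,C_{\lambda,D}\big)\big\}.$$

The first term is the size of the right-hand-side perturbation that makes $x$ feasible with $D$ active. The second is, to first order, the perturbation of the objective that is still needed after adjusting the multiplier.

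We begin with a lower estimate, which needs no constraint qualification.

**Proposition 3.1** *For every $(\lambda,D)\in\mathcal P$, we have $\operatorname{clm}\mathcal S\ge\kappa(\varphi_{\lambda,D})$.*

*Proof* We may assume $\kappa(\varphi_{\lambda,D})>0$. Take $x_k\to\bar x$, $x_k\notin\bar S$, such that $\eta_k:=\varphi_{\lambda,D}(x_k)$ satisfies $\eta_k/d_k\to1/\kappa(\varphi_{\lambda,D})<+\infty$. Choose $w_k\in C_{\lambda,D}$ with

$$\|H_\lambda(x_k-\bar x)+w_k\|_*\le\eta_k.$$

Since $H_\lambda(x_k-\bar x)=H_\lambda(x_k-p_k)$, we have $w_k=O(d_k)$. Representing $w_k$ by linearly independent generators of $C_{\lambda,D}$, we get $w_k=\sum_{t\in D}\mu^k_ta_t$, with $\mu^k=O(d_k)$ and $\mu_t^k\ge0$ for $t\notin\operatorname{supp}\lambda$. Thus $\lambda+\mu^k\ge0$ for large $k$.

Lemma 2.2, applied to $x_k$, $D$ and $\lambda+\mu^k$, provides $(c_k,b^k)$ with $x_k\in\mathcal S(c_k,b^k)$ and $\|b^k\|_\infty\le\eta_k$. By Lemma 2.1,

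$$-c_k=\nabla f(x_k)+\sum_{t}\lambda_t\nabla g_t(x_k)+\sum_{t\in D}\mu_t^k\nabla g_t(x_k)=H_\lambda(x_k-\bar x)+w_k+o(d_k).$$

Hence $\|(c_k,b^k)\|\le\eta_k+o(d_k)$, which proves the estimate. □

For infinite index sets we use the *range condition*:

**(R)** $H_\lambda(\mathbb R^n)\subseteq\operatorname{span}\{a_t,\ t\in\operatorname{supp}\lambda\}$ for every $\lambda\in\Lambda$.

It holds for linear data. It also holds when the gradients indexed by the support of each multiplier span $\mathbb R^n$.

**Theorem 3.1** *Assume (WS), and assume that $T$ is finite or (R) holds. Then*

$$\operatorname{clm}\mathcal S=\max_{(\lambda,D)\in\mathcal P}\kappa(\varphi_{\lambda,D}), \tag{5}$$

*where the maximum is attained and may be $+\infty$.*

*Proof* We have $\mathcal P\neq\emptyset$ by Lemma 2.3. In view of Proposition 3.1, it suffices to assume $\operatorname{clm}\mathcal S>0$ and to find a KKT pair with $\kappa(\varphi_{\lambda,D})\ge\operatorname{clm}\mathcal S$.

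Take $x_k\in\mathcal S(c_k,b^k)\setminus\bar S$ with $x_k\to\bar x$, such that $\varepsilon_k:=\|(c_k,b^k)\|$ satisfies $\varepsilon_k/d_k\to1/\operatorname{clm}\mathcal S$. In particular, $\varepsilon_k=O(d_k)$. It is enough to find $(\lambda,D)\in\mathcal P$ such that, along a subsequence,

$$\varphi_{\lambda,D}(x_k)\le\varepsilon_k+o(d_k). \tag{6}$$

Feasibility gives $g_t(x_k)\le\varepsilon_k$ for all $t\in T$. By Lemma 2.3, after passing to a subsequence, there are a fixed $N$, indices $t_j^k\to t_j$ and nonnegative numbers $\alpha_j^k\to\alpha_j$ such that

$$|g_{t_j^k}(x_k)|\le\varepsilon_k,\qquad c_k+\nabla f(x_k)+\sum_{j=1}^N\alpha_j^k\nabla g_{t_j^k}(x_k)=0. \tag{7}$$

Taking limits, we see that $t_j\in T(\bar x)$ and that $\lambda_t:=\sum_{j:\,t_j=t}\alpha_j$ defines an element $\lambda\in\Lambda$.

*Case 1: (R) holds.* Put $D:=\operatorname{supp}\lambda$. Then $\varphi_{\lambda,D}=\psi_D$ by (R). Each $t\in D$ equals some $t_j$ and belongs to $T_0$, so $g_t(p_k)=0$. Lemma 2.4, with $y_k=p_k$, and (7) give

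$$-g_t(x_k)\le\varepsilon_k+o(d_k),\qquad t\in D.$$

This proves (6).

*Case 2: $T$ is finite.* Here the subsequence can be chosen with $t_j^k=t_j$ for all $k$. Put $D:=\{t_1,\dots,t_N\}$ and $\lambda^k_t:=\sum_{j:\,t_j=t}\alpha_j^k$. Then $\psi_D(x_k)\le\varepsilon_k$, and it remains to estimate the second term of $\varphi_{\lambda,D}$.

For each $t\notin T_0$, there is a point of $\bar S$ at which $g_t$ is negative. Averaging these points (or taking $\bar x$ if $T=T_0$), we obtain

$$q\in\bar S\quad\text{with}\quad g_t(q)<0\ \text{ for all }t\in T\setminus T_0. \tag{8}$$

Multiply the equation in (7) by $q-\bar x\in E$. The term containing $c_k$ is $O(d_k)$. By Lemma 2.1, so are the terms corresponding to $f$ and to the indices in $T_0$. Therefore

$$\sum_{t\in D\setminus T_0}\lambda_t^k\,\nabla g_t(x_k)'(q-\bar x)=O(d_k).$$

For $t\in D\setminus T_0$, convexity gives $\nabla g_t(x_k)'(q-\bar x)\to a_t'(q-\bar x)\le g_t(q)<0$. It follows that $\lambda_t^k=O(d_k)$, and so

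$$\lambda_t^k\nabla g_t(x_k)=\lambda_t^ka_t+o(d_k),\qquad t\in D\setminus T_0.$$

For $t\in D\cap T_0$, (3) and $\lambda^k_t\to\lambda_t$ give

$$\lambda_t^k\nabla g_t(x_k)=\lambda_t^ka_t+\lambda_t\nabla^2g_t(\bar x)(x_k-p_k)+o(d_k).$$

Substitute these expansions, and that of $\nabla f(x_k)$, into (7). Since $\nabla f(\bar x)=-\sum_t\lambda_ta_t$, we obtain

$$-c_k=H_\lambda(x_k-\bar x)+\sum_{t\in D}(\lambda_t^k-\lambda_t)a_t+o(d_k).$$

The sum belongs to $C_{\lambda,D}$. Hence $d_*(-H_\lambda(x_k-\bar x),C_{\lambda,D})\le\varepsilon_k+o(d_k)$, and (6) follows. □

The next example shows that (R) cannot simply be omitted when $T$ is infinite.

*Example 3.1* In $\mathbb R^2$ with the Euclidean norm, let

$$f(x)=\tfrac12x_1^2+x_2,\qquad g_t(x)=tx_1-x_2-t^2,\quad t\in[-1,1].$$

The Slater condition holds, $\bar S=\{0\}$ and $T(\bar x)=\{0\}$. The only KKT pair has $\lambda_0=1$ and $D=\{0\}$, and it satisfies $\varphi_{\lambda,D}(x)\ge\max\{|x_1|,|x_2|\}$. So the right-hand side of (5) is at most $\sqrt2$.

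Now apply Lemma 2.2 to $x=(-r,0)$, the index set $\{r\}$ and $\mu_r=1$, where $0<r\le1$. It gives $x\in\mathcal S(0,b)$ with $\|b\|_\infty\le2r^2$. Thus $\operatorname{clm}\mathcal S=+\infty$.

## 4 Computing the Modulus for Finitely Constrained Convex Programs

In this section, $T$ is finite and $J:=T(\bar x)\setminus T_0$. The indices in $J$ are active at $\bar x$, but not on the whole optimal set. We consider the geometric condition

**(G)** $\bar S$ coincides near $\bar x$ with $\{x\in\bar x+E: g_t(x)\le0,\ t\in J\}$.

It holds if $\bar x$ lies in the relative interior of $\bar S$. It also holds for analytic data, since $f$ and the $g_t$, $t\in T_0$, are then constant on all of $\bar x+E$. We shall see that (G) is necessary for calmness under (WS), so it excludes no problem with finite modulus.

### 4.1 An Outer Limit of Normalized Slacks

Let $\Sigma$ be the set of all $s\in[0,+\infty]^J$ for which there are $\bar S\ni y_k\to\bar x$ and $\tau_k\to0^+$ with

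$$s_t=\lim_{k\to\infty}\frac{-g_t(y_k)}{\tau_k},\qquad t\in J. \tag{9}$$

This set contains $0$ and is invariant under positive scaling. We always put $s_t:=0$ for $t\in T_0$. For $(\lambda,D)\in\mathcal P$, define

$$h_{\lambda,D}(u,s):=\max\big\{a_t'u-s_t,\ t\in T(\bar x);\ \ s_t-a_t'u,\ t\in D;\ \ d_*(-H_\lambda u,C_{\lambda,D})\big\},$$

and let

$$Q_s:=\{w\in E: a_t'w\le s_t,\ t\in J\},$$
$$\nu(s):=\sup\{d(u,Q_s): u\in\mathbb R^n,\ (\lambda,D)\in\mathcal P,\ h_{\lambda,D}(u,s)\le1\}.$$

**Lemma 4.1** *Let $T$ be finite and assume (G). Let $y_k$, $\tau_k$ and $s$ be as in (9), let $u_k\to u$, and put $x_k:=y_k+\tau_ku_k$. Then, for every $(\lambda,D)\in\mathcal P$,*

$$\frac{\varphi_{\lambda,D}(x_k)}{\tau_k}\to h_{\lambda,D}(u,s),\qquad \frac{d(x_k,\bar S)}{\tau_k}\to d(u,Q_s).$$

*Proof* For any $v_k\to v$, the mean value theorem gives

$$g_t(y_k+\tau_kv_k)/\tau_k\to a_t'v-s_t,\qquad t\in T(\bar x). \tag{10}$$

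The remaining constraints are negative near $\bar x$, and $H_\lambda(x_k-\bar x)=\tau_kH_\lambda u_k$. This proves the first limit.

Write a point of $\bar S$ nearest to $x_k$ as $y_k+\tau_kw_k$. Then $w_k\in E$ and $\|w_k\|\le2\|u_k\|$. By (10), every cluster point of $(w_k)$ lies in $Q_s$. Hence $\liminf_k d(x_k,\bar S)/\tau_k\ge d(u,Q_s)$.

Conversely, let $w\in Q_s$ and $z_k:=y_k+\tau_kw\in\bar x+E$. By (10),

$$\gamma_k:=\max\{0;\ g_t(z_k),\ t\in J\}=o(\tau_k).$$

Take $q$ as in (8), and $\sigma>0$ with $g_t(q)\le-\sigma$ for $t\in J$. For large $k$, the point $z_k+(\gamma_k/\sigma)(q-z_k)$ lies in $\bar x+E$ and, by convexity, satisfies the constraints indexed by $J$. These points tend to $\bar x$, so they eventually belong to $\bar S$ by (G). Thus $d(z_k,\bar S)=o(\tau_k)$ and $\limsup_k d(x_k,\bar S)/\tau_k\le\|u-w\|$. It remains to minimize over $w\in Q_s$. □

**Theorem 4.1** *Let $T$ be finite and assume (WS). If (G) fails, then $\operatorname{clm}\mathcal S=+\infty$. If (G) holds, then*

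$$\operatorname{clm}\mathcal S=\sup_{s\in\Sigma}\nu(s). \tag{11}$$

*Proof* If (G) fails, there are points $x_k\in(\bar x+E)\setminus\bar S$ converging to $\bar x$ with $g_t(x_k)\le0$ for all $t\notin T_0$. Take $\lambda\in\Lambda$ and $D=\operatorname{supp}\lambda\subseteq T_0$. Lemma 2.1 gives $H_\lambda(x_k-\bar x)=0$, and $g_t(x_k)=o(d_k)$ for $t\in T_0$. So $\varphi_{\lambda,D}(x_k)=o(d_k)$, and Proposition 3.1 yields $\operatorname{clm}\mathcal S=+\infty$.

Assume now (G). Let $s\in\Sigma$ be generated by $y_k$ and $\tau_k$, and suppose that $h_{\lambda,D}(u,s)\le1$ and $d(u,Q_s)>0$. Lemma 4.1, applied to $x_k=y_k+\tau_ku$, gives $\kappa(\varphi_{\lambda,D})\ge d(u,Q_s)$. With Proposition 3.1, this proves "$\ge$" in (11).

For the converse, we may assume $\theta:=1/\operatorname{clm}\mathcal S<+\infty$. By Theorem 3.1, there are $(\lambda,D)\in\mathcal P$ and $x_k\to\bar x$, $x_k\notin\bar S$, with $\varphi_{\lambda,D}(x_k)/d_k\to\theta$. Put

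$$y_k:=p_k,\qquad \tau_k:=d_k,\qquad u_k:=(x_k-p_k)/d_k.$$

Along a subsequence, $u_k\to u$ and the limits (9) exist. Lemma 4.1 gives $h_{\lambda,D}(u,s)=\theta$ and $d(u,Q_s)=1$. For any $\rho>\theta$, dividing $(u,s)$ by $\rho$ shows that $\nu(s/\rho)\ge1/\rho$. Since $s/\rho\in\Sigma$, we conclude by letting $\rho\downarrow\theta$. □

### 4.2 A Point-Based Formula

We now impose Janin's constant rank condition [15], but only on the constraints in $J$ and only along $\bar x+E$:

**(CR)** For each $Z\subseteq J$, the restriction of $(g_t)_{t\in Z}$ to $\bar x+E$ has a derivative of constant rank near $\bar x$.

This holds if the $g_t$, $t\in J$, are affine, or if the restrictions of the $a_t$, $t\in J$, to $E$ are linearly independent. It also holds if $\dim E\le1$, because these restrictions are nonzero by (8). If $\bar x$ is in the relative interior of $\bar S$, then $J=\emptyset$ and the condition is void.

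**Corollary 4.1** *Let $T$ be finite and assume (WS), (G) and (CR). Then $\operatorname{clm}\mathcal S=\nu(0)$; that is,*

$$\operatorname{clm}\mathcal S=\sup_{(\lambda,D)\in\mathcal P}\ \sup\left\{d(u,Q_0):\ \begin{array}{l}a_t'u\le1,\ t\in T(\bar x);\quad a_t'u\ge-1,\ t\in D;\\ d_*(-H_\lambda u,C_{\lambda,D})\le1\end{array}\right\}. \tag{12}$$

*Proof* Let $s\in\Sigma$ be given by (9), and put $I:=\{t\in J:s_t<+\infty\}$. By Theorem 4.1, it suffices to show that $\nu(s)\le\nu(0)$. Consider the subspace $V:=\{\xi\in\mathbb R^J:\sum_t\xi_ta_t\in E^\perp\}$. We claim that

$$\xi\in V,\ \ \xi_t\ge0\text{ on }J\setminus I\quad\Longrightarrow\quad \xi_t=0\text{ on }J\setminus I\ \text{ and }\ \sum_{t\in I}\xi_ts_t=0. \tag{13}$$

Every nonzero $\xi\in V$ is a sum of nonzero vectors of $V$ of minimal support, whose nonzero entries have the same signs as the corresponding entries of $\xi$ [16]. So it suffices to prove (13) when $\xi\neq0$ has minimal support $Z$.

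In this case, the derivative at $\bar x$ of the restriction of $(g_t)_{t\in Z}$ to $\bar x+E$ has as its range the hyperplane of $\mathbb R^Z$ orthogonal to $(\xi_t)_{t\in Z}$. By (CR) and the constant rank theorem, there is a $\mathcal C^1$ function $\Phi$, defined near $0\in\mathbb R^Z$, such that $\nabla\Phi(0)=(\xi_t)_{t\in Z}$ and $\Phi((g_t(y))_{t\in Z})=0$ for $y\in\bar x+E$ near $\bar x$. The mean value theorem gives

$$\sum_{t\in Z}(\xi_t+o(1))\,\frac{-g_t(y_k)}{\tau_k}=0.$$

If $Z$ met $J\setminus I$, the left-hand side would tend to $+\infty$. Hence $Z\subseteq I$, and passing to the limit proves (13).

By (13) and Farkas' lemma, for every $r>0$ there is $w_r\in E$ with

$$a_t'w_r=-s_t,\ \ t\in I;\qquad a_t'w_r\le-r,\ \ t\in J\setminus I.$$

Suppose that $h_{\lambda,D}(u,s)\le1$, which forces $D\cap J\subseteq I$. Since $H_\lambda$ and the $a_t$, $t\in T_0$, vanish on $E$, we have $h_{\lambda,D}(u+w_r,0)\le1$ for large $r$. Moreover, $Q_0-w_r\subseteq Q_s$. Therefore

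$$d(u,Q_s)\le d(u+w_r,Q_0)\le\nu(0).\qquad\square$$

*Remark 4.1* If $T$ is finite, (WS) holds and $\mathcal S$ is calm, then, for any $\lambda\in\Lambda$,

$$Q_0=\{u: H_\lambda u=0;\ \ a_t'u\le0,\ t\in T(\bar x);\ \ a_t'u=0,\ t\in\operatorname{supp}\lambda\}.$$

The inclusion "$\subseteq$" follows from Lemma 2.1. Conversely, $h_{\lambda,\operatorname{supp}\lambda}(\cdot,0)$ vanishes on the right-hand cone, so $d(\cdot,Q_0)$ is bounded there by $\nu(0)<+\infty$. By homogeneity it is zero. Thus, in the calm case, (12) involves only the values and the first and second derivatives of the data at $\bar x$.

The next example shows that $\Sigma$ and the nonminimal index sets are both needed, even when the active gradients are linearly independent in $\mathbb R^n$.

*Example 4.1* In $\mathbb R^3$ with the Euclidean norm, fix an integer $m\ge1$ and let

$$f(x)=\tfrac12x_2^2,\qquad g_1(x)=\tfrac13(x_1+x_3^{2m}),\qquad g_2(x)=x_1+x_2,\qquad\bar x=0.$$

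Then $\bar S=\{x:x_2=0,\ x_1\le-x_3^{2m}\}$, $E=\{x:x_2=0\}$, $J=\{1,2\}$ and $\Lambda=\{0\}$. Conditions (WS) and (G) hold. The inequality $d_*(-H_0u,C_{0,D})\le1$ reads

$$|u_2|\le1\ \text{ if }2\notin D,\qquad -\sqrt2\le u_2\le1\ \text{ if }2\in D.$$

Every $s\in\Sigma$ satisfies $s_2\ge3s_1$, so

$$d(u,Q_s)^2=\max\{u_1-3s_1,0\}^2+u_2^2.$$

Since $h_{0,D}(u,s)\le1$ implies $u_1-3s_1\le3$, we get $\nu(s)\le\sqrt{11}$. Equality is attained for $s=(0,3-\sqrt2)$, $D=\{2\}$ and $u=(3,-\sqrt2,0)$. This $s$ belongs to $\Sigma$: take $y=(-r^{2m},0,r)$ and $\tau=r^{2m}/(3-\sqrt2)$, with $r\downarrow0$. Hence

$$\operatorname{clm}\mathcal S=\sqrt{11}.$$

The only minimal KKT set, $D=\emptyset$, contributes at most $\sqrt{10}$.

For $s=0$, the constraint $u_1+u_2\le1$ gives $\nu(0)=\sqrt{5+2\sqrt2}<\sqrt{11}$, attained at $u=(1+\sqrt2,-\sqrt2,0)$ with $D=\{2\}$. By Corollary 4.1, this smaller number is the modulus of the problem in which $g_1$ is replaced with $x_1/3$. The two problems have the same subspace $E$ and the same derivatives at $\bar x$ up to order $2m-1$. Consequently, $E$ and a fixed number of derivatives at $\bar x$ cannot determine the modulus in general.

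## 5 Computing the Modulus for Linear Semi-Infinite Programs

In this section the data are linear, and $T$ is again an arbitrary compact Hausdorff space.

**Corollary 5.1** *For linear data satisfying (WS),*

$$\operatorname{clm}\mathcal S=\operatorname{clm}\mathcal S(0,\cdot)=\max_{D\in\mathcal M}\operatorname{clm}\mathcal L_D,$$

*and the maximum is attained.*

*Proof* All $H_\lambda$ are zero, so (R) holds and $\varphi_{\lambda,D}=\psi_D$. Let $(\lambda,D)$ attain the maximum in (5), and take $D_0\in\mathcal M$ with $D_0\subseteq D$. Since $\psi_{D_0}\le\psi_D$, (2) gives

$$\operatorname{clm}\mathcal S=\kappa(\psi_D)\le\kappa(\psi_{D_0})=\operatorname{clm}\mathcal L_{D_0}.$$

Now apply (1). □

Without (WS), the multipliers of nearby problems may be unbounded, and a limit of KKT index sets need not be a KKT index set. We therefore introduce the family $\mathcal A$ of *asymptotic KKT sets*. It consists of the sets $D=\{t_1,\dots,t_N\}\subseteq T(\bar x)$, with $0\le N\le n$ and repetitions allowed, for which there are indices $t_j^k\to t_j$ in $T$ such that

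$$d_*\big(-\bar c,\ \operatorname{cone}\{a_{t_1^k},\dots,a_{t_N^k}\}\big)\to0. \tag{14}$$

The $t_j^k$ need not be active at $\bar x$. Clearly $\mathcal M\subseteq\mathcal A$.

**Theorem 5.1** *For linear data, and with no constraint qualification,*

$$\operatorname{clm}\mathcal S\ge\sup_{D\in\mathcal A}\kappa(\psi_D).$$

*Equality holds if $\bar S$ coincides with a polyhedron near $\bar x$, and in particular if $\bar S=\{\bar x\}$.*

*Proof* Let $D\in\mathcal A$, with $D_k:=\{t_1^k,\dots,t_N^k\}$ as in (14), and fix $x\notin\bar S$. Then $\psi_{D_k}(x)\to\psi_D(x)$. By (14) and Lemma 2.2, applied to $D_k$ for large $k$, there is $(c,b)$ with

$$x\in\mathcal S(c,b),\qquad\|(c,b)\|\le\psi_D(x)+d(x,\bar S)^2.$$

Letting $x\to\bar x$ gives $\operatorname{clm}\mathcal S\ge\kappa(\psi_D)$.

For the converse, assume that $\bar S$ is polyhedral near $\bar x$ and that $\operatorname{clm}\mathcal S>0$. Take $x_k$, $(c_k,b^k)$ and $\varepsilon_k=O(d_k)$ as in the proof of Theorem 3.1, and put

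$$U_k:=\{t\in T:g_t(x_k)\ge b_t^k-d_k^2\}.$$

Then $-(\bar c+c_k)$ lies in the closure of $\operatorname{cone}\{a_t,\ t\in U_k\}$. Otherwise, separation would give $u$ with $(\bar c+c_k)'u<0$ and $a_t'u\le0$ on $U_k$. The other constraints have slack greater than $d_k^2$ and bounded gradients, so a small step from $x_k$ along $u$ would contradict optimality.

By Carathéodory's theorem, after passing to a subsequence, there are a fixed $N\le n$ and indices $t_j^k\in U_k$, with $t_j^k\to t_j$, that satisfy (14). Moreover,

$$g_{t_j^k}(x_k)\ge-\varepsilon_k-d_k^2. \tag{15}$$

Taking limits gives $t_j\in T(\bar x)$. Hence $D:=\{t_1,\dots,t_N\}\in\mathcal A$.

Next we construct points to which Lemma 2.4 applies. Near $\bar x$, the set $\bar S$ coincides with $\bar x+\operatorname{cone}\{e_1,\dots,e_r\}$ for some vectors $e_i$. Using linearly independent generators, write $p_k=\bar x+\sum_i\beta_i^ke_i$ with $0\le\beta_i^k\to0$. Along a subsequence, each ratio $\beta_i^k/d_k$ either is bounded or tends to $+\infty$. Let $I$ be the set of those $i$ of the second kind, and put

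$$y_k:=\bar x+\sum_{i\in I}\beta_i^ke_i.$$

For large $k$, both $y_k$ and the points $y_k-\beta_i^ke_i$, $i\in I$, belong to $\bar S$. Also $\|x_k-y_k\|=O(d_k)$. By (15), there is a constant $K$ such that, for all $i\in I$ and all $j$,

$$-Kd_k\le g_{t_j^k}(y_k)=g_{t_j^k}(y_k-\beta_i^ke_i)+\beta_i^ka_{t_j^k}'e_i\le\beta_i^ka_{t_j^k}'e_i.$$

Dividing by $\beta_i^k$ and passing to the limit, we get $a_{t_j}'e_i\ge0$. The reverse inequality holds because $t_j$ is active at $\bar x$ and $e_i$ is a feasible direction. Thus $g_{t_j}(y_k)=0$ for all $j$.

Lemma 2.4, (15) and the feasibility of $x_k$ for $P(c_k,b^k)$ now give $\psi_D(x_k)\le\varepsilon_k+o(d_k)$. Therefore $\kappa(\psi_D)\ge\operatorname{clm}\mathcal S$. □

The last example shows that the two ends of (1) can differ by any factor, even when the solution is unique.

*Example 5.1* In $\mathbb R^2$ with the supremum norm, let $T=[0,1]\cup\{2,3,4\}$, fix $\theta\in[0,1)$, and take $f(x)=x_1$ and

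$$g_t(x)=x_2-tx_1-t^2\ \ (t\in[0,1]),\qquad g_2(x)=-x_2,\qquad g_3(x)=-x_1,\qquad g_4(x)=\theta x_1.$$

Here $\bar S=\{0\}$, $T(\bar x)=\{0,2,3,4\}$ and $\mathcal M=\{\{3\}\}$. We have $\psi_{\{3\}}(x)\ge\|x\|_\infty$, with equality at $x=(r,0)$ for $r>0$. Hence

$$\sup_{D\in\mathcal M}\operatorname{clm}\mathcal L_D=1.$$

On the other hand, $-\bar c=(a_t+a_2)/t$ for all $t\in(0,1]$, so $\{0,2\}\in\mathcal A$. Since $\psi_{\{0,2\}}(r,0)=\theta r$, Theorem 5.1 gives $\operatorname{clm}\mathcal S\ge1/\theta$. If $\theta>0$, every feasible point of $P(c,b)$ satisfies $\|x\|_\infty\le\|b\|_\infty/\theta$. Therefore

$$\operatorname{clm}\mathcal S=1/\theta,$$

which takes every value in $(1,+\infty]$ as $\theta$ ranges over $[0,1)$.

## 6 Perspectives

Three cases are left open. The first is that of convex semi-infinite programs violating (R). Example 3.1 shows that the gradients of nearly active constraints must then enter the formula. The second is that of problems violating (WS), for which we have an exact formula only when the data are linear and the optimal set is locally polyhedral. Polyhedrality is used in Theorem 5.1 solely to construct the points $y_k$. The third is that of nonconvex programs, where Lemma 2.1 and the sufficiency of the KKT conditions both fail.

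## 7 Conclusions

For $\mathcal C^2$ convex programs satisfying (WS), the calmness modulus of the argmin mapping is a maximum over KKT pairs, provided that the constraints are finitely many or (R) holds. The nominal optimal set need not be a singleton or bounded, and the multiplier need not be unique. The proofs expand the data at nearby optimal points, which keeps every error small compared with the distance to the optimal set.

With finitely many constraints, the second derivatives of the Lagrangian and the nonminimal KKT sets both affect the modulus. When the modulus is finite, the remaining information is carried by the outer limit $\Sigma$, which can be dropped under (CR). For linear semi-infinite programs, the minimal KKT sets of [1] give the exact modulus under (WS), and may fail to do so without it.
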